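# Exact Gaussian Histograms Without Cartesian Expansion, at Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian sparse histogram mechanism avoids enumerating a huge domain by discarding all small counts. We show that nothing needs to be discarded. Given public randomness, its list of large counts can be supplemented by a bit string from which the noisy count of any group is recovered in polylogarithmic time. The recovered table has exactly the law of the Gaussian mechanism on the whole domain, which may be infinite, and the Gaussian privacy parameter grows by a factor of only $1+o(1)$. A group with count $c$ costs at most $(1+o(1))c^2/(2\sigma^2\ln2)$ bits, usually a tiny fraction of one bit, and this cost is capped near the release threshold. The constant is optimal even without privacy. The release can be sampled to small error in almost linear time.

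## 1 Introduction

Suppose that a platform logs which users viewed which URLs and wants to publish a differentially private answer to

```
SELECT url, country, COUNT(*) FROM views GROUP BY url, country
```

The Gaussian mechanism adds independent $N(0,\sigma^2)$ noise to the count of every possible group. The result is easy to analyze, since every count, subtotal and contrast is unbiased and has a known normal error. However, it has one row for each element of the Cartesian expansion of the grouping columns, and that set may be infinite.

The Gaussian sparse histogram mechanism (GSHM) instead returns only the nonempty groups whose noisy count reaches a threshold $\tau^*$. Karrer, Kifer, Wilkins and Zhang [1] determined its exact privacy curve. They focused on Gaussian noise for the sake of later statistical analysis, but thresholding removes much of that benefit. In their case study, a group with 10,000 views is dropped 96% of the time, and its count is biased upward when it survives. Some loss of accuracy is unavoidable for any output that is a sparse table [2].

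We therefore ask whether the *entire* Gaussian table can be published without writing it out, at essentially the same privacy, and how many bits this takes. Our contributions are as follows.

- We give a mechanism that outputs essentially the GSHM's list, together with a *sketch* from which the entire Gaussian table can be decoded with exactly the right joint law (Theorem 5.3). For a histogram $x$, the leading term in our bound on the sketch length is $\mathcal E(x)/\ln2$ bits, where
$$\mathcal E(x)=\frac12\sum_i\min\Big\{\frac{x_i^2}{\sigma^2},\,B^2+2\Big\}\tag{1}$$
and $B$ is slightly larger than $\tau^*/\sigma$. This can be far smaller than the number of nonempty groups.
- As the main tool, we show that any Gaussian mechanism can be compressed exactly, to essentially its mutual information, with an arbitrarily small loss in Gaussian differential privacy (Lemma 5.1).
- We prove a lower bound with the same leading constant (Theorem 6.1). We also show that public randomness and a nonzero privacy loss are both necessary (Theorems 6.2 and 6.3).

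Section 2 gives background, Section 3 describes the mechanism, and Section 4 discusses related work. Sections 5 and 6 state the upper and lower bounds. Section 7 evaluates them on the parameters of [1], and Section 8 concludes. Proofs are in the Appendix.

| | Symbol | Meaning |
|---|---|---|
| Data | $U$, $d$ | Set of possible groups and its size, $d\le\infty$ |
| | $x$, $\theta$ | Histogram and its rescaling $x/\sigma$ |
| | $s$, $n$ | Number of nonempty groups; public bound on the number of records |
| | $C_u$ | Maximum number of groups per user |
| Release | $H$, $W$, $Y$ | Public randomness; published message; decoded table |
| Parameters | $\sigma$, $\tau^*$ | Noise level; release threshold |
| | $\eta$, $\lambda$ | Slack in privacy and length; confidence parameter |
| | $J$, $B$ | Number of rounds; boundary for early listing |

*Table 1: Notation.*

## 2 Background

A histogram is a finitely supported vector $x\in\mathbb N^U$, where $U$ is countable. As in [1], two histograms are *neighbors* if one is obtained from the other by adding 1 to at most $C_u$ counts. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(x)\in A)\le e^\epsilon\,\mathbb P(M(x')\in A)+\delta$ for all neighbors and all events $A$.

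Write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\bar\Phi=1-\Phi$. For finitely supported $\theta\in\mathbb R^U$, let $P_\theta=\bigotimes_iN(\theta_i,1)$. Norms are Euclidean and divergences are in nats.

**Definition 2.1 (Gaussian differential privacy [3]).** Laws $P$ and $P'$ are *$\mu$-close* if $P(A)\le\Phi(\Phi^{-1}(P'(A))+\mu)$ for every event $A$, and the same holds with $P$ and $P'$ exchanged.

**Theorem 2.2 (Dong, Roth and Su [3]).** The laws $P_\theta$ and $P_{\theta'}$ are $\|\theta-\theta'\|$-close, and post-processing preserves closeness. If the $j$th outputs of two processes are $\mu_j$-close given any common history, their transcripts are $(\sum_j\mu_j^2)^{1/2}$-close. Two $\mu$-close laws have KL divergence at most $\mu^2/2$, and for each $\epsilon\ge0$ they satisfy the DP inequality with
$$\delta_{\rm Gaussian}(\epsilon,\mu)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$

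Fix $\tau^*\ge1$ and put $\Lambda=(\tau^*-1)/\sigma$. The exact $\delta$ of the GSHM lies between the maximum and the sum of two terms [1]. These are $\delta_{\rm Gaussian}(\epsilon,\sqrt{C_u}/\sigma)$ and $\delta_{\rm infinite}=1-\Phi(\Lambda)^{C_u}\approx C_u\bar\Phi(\Lambda)$.

**Definition 2.3 (Release scheme).** Let $H$ be public randomness, independent of the data. An encoder uses $x$, $H$ and private coins to produce a message $W$. A decoder computes a value $Y_i$ from $(H,W,i)$ for each $i\in U$. The scheme is *exact* if $Y/\sigma\sim P_{x/\sigma}$ for every $x$. Privacy always refers to the pair $(H,W)$.

One can think of $H$ as an ideal hash function. In running times, an access to $H$ and an elementary operation on real numbers each take one step.

## 3 The mechanism

### 3.1 Selecting one table

The public randomness contains many candidate noise tables. The encoder privately selects one and publishes its address.

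Fix $0<\eta\le1/6$ and a law $Q$ on $\mathbb R^U$ with the same null sets as $P_0$. Let $L_\theta=dP_\theta/dQ$. Unless stated otherwise $Q=P_0$, so that $L_\theta(z)=\exp(\langle\theta,z\rangle-\|\theta\|^2/2)$ depends only on the nonempty groups.

For each $k\ge1$, $H$ contains an independent Poisson process $\Pi_k=\{(T_u,Z_u)\}$ on $(0,\infty)\times\mathbb R^U$ with intensity $dt\otimes Q$. The *address* $(k,a,b)$ denotes the $b$th point of $\Pi_k$ with time in $(a-1,a]$. One access to $H$ reveals whether an address is occupied, its time, or one coordinate of its table. Define
$$D_k=2^k/\eta,\qquad f_k(v)=(1+v/D_k)^{-1-\eta}.$$

**Algorithm 1: Select$(\theta)$.** For attempts $k=1,2,\dots$:

1. Put $V_u=T_u/L_\theta(Z_u)$ for $u\in\Pi_k$, and $F_k=\sum_{u\in\Pi_k}f_k(V_u)$.
2. Choose $u$ with probability $p_u=f_k(V_u)/(D_k+F_k)$. With the remaining probability, *decline* and begin the next attempt.
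3. Once a point is chosen, output its address and stop. Write $k$ and $b$ in unary and $a$ in the Elias delta code.

The decoded table is $Z_u$.

### 3.2 The full mechanism

A single call to Select on $\theta=x/\sigma$ would be exponentially slow, and a large count would cost $\theta_i^2/2$ nats. We therefore split the Gaussian measurement into $J$ weak rounds and split each round into buckets. A group moves from the sketch to an explicit list as soon as its measurements show that it is large.

Choose $\lambda\ge\ln(12/\eta)$ and $B>0$, and set
$$r=\big\lceil\lambda(B+\sqrt{2\lambda})^2\big\rceil,\qquad J=1+\big\lceil2r\ln(1+\lambda n^2/\sigma^2)\big\rceil.$$
We require
$$B\ge1/\sigma+\sqrt{\Lambda^2+2\ln(J/\eta)}.\tag{2}$$
This is easy to meet because $J$ grows only polynomially in $B$. Let $t_0=0$, and for $1\le j\le J$ let $t_j=(1+1/r)^{j-J}$ and $\alpha_j=\sqrt{t_j-t_{j-1}}$. Then
$$t_J=1,\qquad t_1\le\frac{\sigma^2}{\lambda n^2},\qquad\alpha_j^2=\frac{t_{j-1}}r\quad(j\ge2).\tag{3}$$

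**Algorithm 2.** Put $\theta=x/\sigma$ and $S_0=0$, and start with an empty list. For $j=1,\dots,J$:

1. Let $\theta^{(j)}$ be $\alpha_j\theta$ with the listed coordinates set to zero. Draw $\hat\rho_j\sim N(\|\theta^{(j)}\|,1/\eta)$. Append $N_j=\lceil\eta^2\hat\rho_j^2+\lambda\rceil$ to the sketch in unary.
2. Using fresh uniform variables from $H$, hash the groups independently into $N_j$ buckets. For each bucket, run Select on the restriction of $\theta^{(j)}$ to that bucket, with fresh Poisson processes. Append the addresses to the sketch.
3. For unlisted $i$, let $R_j(i)$ be coordinate $i$ of the table selected for its bucket. For listed $i$, privately draw $R_j(i)\sim N(\alpha_j\theta_i,1)$. Put $S_j=S_{j-1}+\alpha_jR_j$.
4. List every $i$ with $x_i>0$ and $S_j(i)\ge B\sqrt{t_j}$. If $j=J$, also list every $i$ with $x_i>0$ and $\sigma S_J(i)\ge\tau^*$.

The message consists of the sketch and the pairs $(i,\sigma S_J(i))$ for listed $i$.

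The decoder returns the stored value if $i$ is listed. Otherwise it reads $R_1(i),\dots,R_J(i)$ from $H$ at the published addresses. In both cases it obtains $Y_i=\sigma S_J(i)$. The encoder never has to compute anything for an empty group.

## 4 Related work

Noisy thresholding goes back to Korolova et al. [4] and is used in the SQL system of Wilson et al. [5]. Since the exact analysis in [1], it has been improved through correlated noise [6] and better selection rules [7]. All these mechanisms discard small counts.

Several data structures retain them.

- Balcer and Vadhan [2] represent a dense noisy histogram by an $(n+1)$-wise independent hash function. Size and lookup time are at least linear in $n$.
- Aumüller, Lebeda and Pagh [8] pair a thresholded list with a hashed structure for small counts, a division that we adopt. They use $O(s\log(d+n))$ bits and match the error of the Laplace mechanism up to a constant factor.
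- Pagh and Thorup [9] show that a noisy CountSketch has error of the order of the Gaussian noise plus the sketching error.

None of these reproduces the joint law of the dense mechanism or determines the optimal length for a given histogram. On the other hand, they are much simpler than our mechanism, and their privacy does not depend on ideal hashing.

Algorithm 1 modifies the Poisson private representation of Liu, Chen, Özgür and Li [10], which builds on the Poisson functional representation [11]. Their rule selects a point with probability proportional to $V_u^{-\alpha}$ for some $\alpha>1$. The exactness argument and the form of the length bound come from these papers. Liu et al. turn $(\epsilon,\delta)$-DP into $(2\alpha\epsilon,2\delta)$-DP. Alternatively, they obtain $(\alpha\epsilon+\tilde\epsilon,2\delta+2\tilde\delta)$-DP with a length overhead of order $\ln(1/\tilde\delta)/(\tilde\delta\tilde\epsilon^2)$. Earlier private compressors [12, 13] are not exact.

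We bound the selection weights, allow the encoder to decline, and observe that the score of the resulting channel is conditionally Gaussian. This controls the whole privacy curve, with no factor of two and no additive term.

Random blocks [14] and sums of weak Gaussian pieces [15] have been used before to speed up channel simulation. Corollary 5.5 uses Newman's sampling argument [16]. Theorem 6.2 adapts the orthogonality argument for limited independence [17].

## 5 Privacy and length analysis

We begin with a single selection.

**Lemma 5.1 (Selection).** Let $\theta,\theta'$ be finitely supported and let $I=\mathrm{KL}(P_\theta\|Q)$. Select makes finitely many attempts almost surely, and the following hold.

(a) The selected table has law $P_\theta$.

(b) The laws of $(H,W)$ under $\theta$ and $\theta'$ are $(1+\eta)^{3/2}\|\theta-\theta'\|$-close.

(c) The expected length is at most $I/\ln2+2\log_2(1+I)+O(1/\eta)$ bits. For $Q=P_0$, we have $I=\|\theta\|^2/2$.

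(d) Suppose that $Q=P_0$, $\|\theta\|\le\rho$, $\theta$ has $s$ nonzero entries, and $\lambda\ge\ln(12/\eta)$. There is an encoder whose pair $(H,W)$ is within total variation $3e^{-\lambda}/\eta$ of that of Select, and whose expected time is
$$O\big((s+1)\lambda\eta^{-1}e^{\rho^2/2+\rho\sqrt{2\lambda}}\big).$$

For any discrete prior on inputs, we may take $Q$ to be the marginal law of the noisy table. The average of $I$ is then the mutual information between input and table, which is a lower bound for every exact scheme. Thus, running time aside, Lemma 5.1 is optimal up to its two additive terms for every Gaussian mechanism and every such prior.

To analyze the rounds, let $M^{U_0}$ denote Algorithm 2 with the condition $x_i>0$ replaced by $i\in U_0$, for a fixed finite set $U_0$.

**Lemma 5.2 (Rounds).** For every finite $U_0$, the mechanism $M^{U_0}$ has the following properties.

(a) The vectors $R_1,\dots,R_J$ are independent, with $R_j\sim P_{\alpha_j\theta}$.

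(b) Its outputs on any $x$ and $x'$ are $(1+3\eta)\|x-x'\|/\sigma$-close.

(c) A group with $x_i\le1$ meets one of the numerical conditions of Step 4, in some round, with probability at most $(1+\eta)\bar\Phi(\Lambda)$.

These lemmas lead to the main result.

**Theorem 5.3.** For every histogram $x$, Algorithm 2 satisfies the following.

1. **Exactness.** The decoded values $Y_i$, $i\in U$, are independent, with $Y_i\sim N(x_i,\sigma^2)$.
2. **List.** The listed pairs with value at least $\tau^*$ have exactly the law of the GSHM's output. The expected size of the whole list is at most $1+\eta$ times that of the GSHM's output.
3. **Privacy.** For every $\epsilon\ge0$, the release is $(\epsilon,\delta)$-DP with
$$\delta=\delta_{\rm Gaussian}\Big(\epsilon,(1+3\eta)\frac{\sqrt{C_u}}\sigma\Big)+(1+\eta)\,C_u\bar\Phi(\Lambda).$$

If $x$ has at most $n$ records, it also satisfies the following.

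4. **Length.** The expected length of the sketch is at most
$$(1+O(\eta))\,\frac{\mathcal E(x)}{\ln2}+O(J\lambda/\eta)\ \text{ bits}.$$
5. **Time.** After one pass to index the message, a lookup takes $O(J)$ steps. The release can be sampled with total variation error $O(J(s+\lambda)e^{-\lambda}/\eta)$ in expected time
$$O\big(J(s+\lambda)\lambda\eta^{-1}e^{4/\eta^2+4\sqrt\lambda/\eta}\big).$$

If Step 4 is omitted, the sketch is the whole release. Item 1 still holds, and the second term of $\delta$ disappears. Items 4 and 5 then hold for histograms with at most $n$ records whose counts are at most $B\sigma$.

**Corollary 5.4.** Let $\sigma\ge1$, $0<\zeta<1/2$ and $\tau^*/\sigma\le\operatorname{polylog}(n/\zeta)$. As $n/\zeta\to\infty$, the parameters can be chosen so that:

- $\eta=o(1)$ and $B=\tau^*/\sigma+O(\sqrt{\log\log(n/\zeta)})$;
- the expected sketch length is at most $(1+o(1))\mathcal E(x)/\ln2+\operatorname{polylog}(n/\zeta)$;
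- lookups take $\operatorname{polylog}(n/\zeta)$ time;
- sampling with error $\zeta$ takes expected time $(s+1)(n/\zeta)^{o(1)}$.

None of these bounds involves $d$. Using the approximate sampler adds at most $(1+e^\epsilon)\zeta$ to $\delta$.

**Further columns.** The additional aggregates of [1] can be included. Suppose that they vanish on empty groups, and that after whitening their noise, one record changes them by at most $\mu_o$ in norm. Each $\theta_i$ is now a vector of norm at most $cx_i/\sigma$, where $c^2=1+\sigma^2\mu_o^2$. Hash whole rows, apply Step 4 to the count column, and replace $r$ and $n$ by $\lceil c^2r\rceil$ and $cn$. The same proofs give the theorem with $\sqrt{C_u}/\sigma$ multiplied by $c$, $\mathcal E$ by $c^2$, and running times by the number of columns.

On a finite domain, a few more bits protect even data chosen after $H$ is known.

**Corollary 5.5.** Let $d<\infty$, fix $(\epsilon,\delta)$ as in Theorem 5.3, and let
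$$N=\Big\lceil\frac{2n\ln(d+1)+\ln(1/\zeta)}{2\zeta^2}\Big\rceil.$$
Take $N$ independent copies of $H$. Let the encoder use a uniformly random copy and publish its $\lceil\log_2N\rceil$-bit index. With probability at least $1-\zeta$ over the copies, the mechanism with those copies fixed is $(\epsilon,\delta+\zeta)$-DP on all histograms with at most $n$ records.

## 6 Lower bounds

In this section the whole message is a binary string, prefix-free for each $H$. A *relabeling* of $x$ assigns the same counts to other groups. The first bound makes no privacy assumption.

**Theorem 6.1 (Length).** Let $x$ have $s$ nonempty groups, let $\theta=x/\sigma$, and let $q$ be an integer with $2\le q\le d/s$.

(a) Every exact scheme has, on some relabeling of $x$, expected length at least
$$\frac{1-O(1/\sqrt{\ln q})}{\ln2}\sum_i\min\Big\{\frac{\theta_i^2}2,\ \ln q\Big\}.$$
Allowing total variation error $\zeta$ in the decoded table lowers this by at most $1+\zeta s\log_2q$ bits.

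(b) If each $Y_i$ is only required to be unbiased with variance at most $\sigma^2$, the expected length on some relabeling is at least
$$\frac{(1-1/q)^2}{\ln2}\sum_i\frac{\theta_i^2}{2(1+\theta_i^2)}.$$

On a sufficiently large or infinite domain, every exact release therefore needs $(1-o(1))\mathcal E(x)/\ln2$ bits in total. When the counts are at most $B\sigma$, Algorithm 2 without its list attains this bound to leading order. With larger counts, its only further cost is the list. By (b), for counts much smaller than $\sigma$, privacy and exact normality cost nothing to leading order beyond the variance requirement alone.

The slack $\eta$ cannot be set to zero.

**Theorem 6.2 (Some privacy loss is necessary).** Let $\sigma\ge1$ and $1\le\ell\le d<\infty$. Suppose that an exact scheme has $\|x\|/\sigma$-close outputs on $x$ and on $0$, for every $x$ with at most $2\ell$ records. Then its expected length on the empty histogram is at least $\ell\log_2(d/\ell)-O(\ell)$.

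Without public randomness, the Cartesian expansion is essentially unavoidable.

**Theorem 6.3 (Public randomness is necessary).** Let $\sigma\ge1$. Consider an exact scheme without $H$, whose decoder may use coins of its own. Suppose that the messages on $0$ and on $\lceil\sigma\rceil e_i$ are $\mu$-close for every $i$; the Gaussian mechanism achieves this with $\mu=2$. Then the expected length on the empty histogram is at least $d\,\Phi(-\mu)/18$.

## 7 Case study on the URL parameters

The case study in [1] uses $C_u=51{,}914$, $\sigma=2228$ and $\tau^*=13{,}948$. For illustration, take $n=10^{13}$, $\lambda=60$ and $\eta=0.1$. Then $B=8.6$ satisfies (2).

| True count | Probability that the GSHM releases it | Contribution to $\mathcal E/\ln2$, in bits |
|---|---|---|
| 0 | 0 | 0 |
| 1 | $2\times10^{-10}$ | $1.5\times10^{-7}$ |
| 100 | $3\times10^{-10}$ | $1.5\times10^{-3}$ |
| 2,228 | $7\times10^{-8}$ | 0.72 |
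| 10,000 | 0.04 | 14.5 |
| Arbitrarily large | Close to 1 | 55 |

*Table 2: The leading term of the cost of keeping one group.*

A billion groups with one view each contribute about 145 bits to the leading term, while each of them still receives an unbiased Gaussian count.

These figures describe information content and are not measurements of an implementation. Our constants are not tuned. At these parameters $J$ is about $2\times10^6$, and the bound on encoding time is far too large to be of practical use.

## 8 Conclusion

A short private release need not discard small counts or distort the Gaussian noise. With public randomness, the full Gaussian table can be published at essentially its own privacy level. Apart from the list of large groups, its cost is governed by the truncated sum of squares (1), and the leading constant cannot be improved.

Three questions remain open. The first is to find an encoder with practical constants. The second is to replace $H$ by an explicit hash family while keeping approximate versions of our guarantees. The third is to determine the exact $(\epsilon,\delta)$ curve of Algorithm 2, since Theorem 5.3 gives only an upper bound.

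## Appendix

### A.1 Preliminaries on the Poisson process

We use the mapping and marking theorems and the Mecke equation [18]. For a Poisson process $\Pi$ with intensity $\nu$ and a function $g\ge0$, the Mecke equation states that
$$\mathbb E\sum_{u\in\Pi}g(u,\Pi\setminus\{u\})=\int\mathbb E\,g(u,\Pi)\,\nu(du).$$

The map $(t,z)\mapsto(t/L_\theta(z),z)$ sends $dt\otimes Q$ to $dv\otimes P_\theta$. Hence, when the points of $\Pi_k$ are sorted by $V_u$, the values $V_u$ form a unit-rate Poisson process, and the tables are i.i.d. $P_\theta$ and independent of those values.

Let $\mathcal G$ be generated by the sorted values $V_u$ of all attempts, the number of the successful attempt, and the $V$-rank of the chosen point. The selection probabilities depend only on the values $V_u$. Therefore,
$$\text{given }\mathcal G\text{, the tables, in }V\text{-order, are i.i.d. }P_\theta.\tag{4}$$

We have $\mathbb EF_k=\int f_k=D_k/\eta$ and $\operatorname{Var}F_k=\int f_k^2\le D_k$. By Chebyshev's inequality, $\mathbb P(F_k<D_k/(2\eta))\le4\eta^2/D_k\le\eta$. So each attempt declines with probability
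$$\mathbb E\frac{D_k}{D_k+F_k}\le3\eta\le\frac12.\tag{5}$$
The attempts are independent, so attempt $k$ is reached with probability at most $2^{1-k}$.

### A.2 Lemma 5.1

Termination and part (a) follow from (5) and (4).

**Part (b).** Put $\kappa=(1+\eta)^{3/2}$. Move along the segment $\theta(\xi)=\theta+\xi e$ from $\theta$ to $\theta'$, where $e$ is a unit vector. At a given $\xi$, define
$$G_u=\frac d{d\xi}\ln L_{\theta(\xi)}(Z_u)=\langle e,Z_u-\theta(\xi)\rangle.$$
For $u\in\Pi_k$ we have
$$\frac d{d\xi}\ln f_k(V_u)=c_uG_u,\qquad c_u=(1+\eta)\frac{V_u}{D_k+V_u}\in[0,1+\eta].$$
Given $H$, the probability of outputting $w\in\Pi_k$ is
$$p_\xi(w\mid H)=\frac{f_k(V_w)}{D_k+F_k}\prod_{l<k}\frac{D_l}{D_l+F_l}.$$
Its logarithmic derivative, the score, is
$$\Psi=c_wG_w-\sum_{l\le k}\sum_{u\in\Pi_l}p_uc_uG_u.$$

Apply (4) at $\theta(\xi)$. Given $\mathcal G$, the coefficients are fixed and the $G_u$ are independent standard normals. Moreover, $\sum_{u\in\Pi_l}p_u^2\le\max_{u\in\Pi_l}p_u\le1/D_l$. So $\Psi$ is conditionally a centered normal variable with variance at most
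$$(1+\eta)^2\Big((1-p_w)^2+\sum_{l\ge1}\frac1{D_l}\Big)\le(1+\eta)^3=\kappa^2.\tag{6}$$

We next justify the differentiation. For every $\xi$,
$$\mathbb E\sum_{u\in\Pi_l}f_l(V_u)\,|c_uG_u|\le(1+\eta)D_l/\eta.$$
By Fubini's theorem, for almost every $H$, each $F_l$ is absolutely continuous along the segment and can be differentiated termwise almost everywhere. Each $p_\xi(w\mid H)$ is then absolutely continuous too. Since $\mathbb E_\xi|\Psi|\le\kappa$, another application of Fubini's theorem shows that, for any event $A$, the function $g(\xi)=\mathbb P_\xi((H,W)\in A)$ is absolutely continuous, with
$$g'(\xi)=\mathbb E_\xi[\Psi1_A]\quad\text{almost everywhere}.$$

All the probabilities $p_\xi(w\mid H)$ are positive, so the laws along the segment have the same null sets. We may therefore assume that $0<g<1$ throughout.

Let $z=\Phi^{-1}(1-g)$ and $G\sim N(0,1)$. The expectation of a convex function of a centered normal variable increases with its variance. By (6),
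$$g'\le\kappa zg+\mathbb E(\Psi-\kappa z)_+\le\kappa zg+\kappa\,\mathbb E(G-z)_+=\kappa\phi(z).$$
The same argument applies to $-\Psi$. Thus $|\frac d{d\xi}\Phi^{-1}(g)|\le\kappa$, and integrating along the segment proves (b).

**Part (c).** Let $V$ and $L$ denote the values of $V_u$ and $L_\theta(Z_u)$ at the chosen point. Condition on reaching attempt $k$. The Mecke equation and (5) bound that attempt's contribution to $\mathbb E\ln(1+V)$ by
$$\frac{3\eta}{D_k}\int_0^\infty f_k(v)\ln(1+v)\,dv\le3\Big(\ln D_k+\frac1\eta\Big).$$
Here we used $\ln(1+v)\le\ln D_k+\ln(1+v/D_k)$. Summing with weights $2^{1-k}$ gives $\mathbb E\ln(1+V)=O(1/\eta)$.

By (a), $\mathbb E\ln(1+L)\le I+\mathbb E[1/L]=I+1$. Since $a\le1+VL\le(1+V)(1+L)$, we obtain $\mathbb E\ln a\le I+O(1/\eta)$. The Elias delta code uses at most $\log_2a+2\log_2(1+\log_2a)+1$ bits, so Jensen's inequality gives the stated bound for this part of the address.

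Finally, $\mathbb Ek\le2$, and $b-1$ is at most the number of other points in the chosen unit interval. By the Mecke equation and $p_u\le f_k(V_u)/D_k$, each attempt that is reached contributes at most $1/\eta$ to $\mathbb E(b-1)$. So $k$ and $b$ together cost $O(1/\eta)$ bits.

**Part (d).** Put $K=e^{\rho^2/2+\rho\sqrt{2\lambda}}$ and $b_{\max}=\lceil\lambda\rceil+2$. Call a point *ordinary* if $L_\theta(Z_u)\le K$ and its address has $b\le b_{\max}$.

At the chosen point, $\ln L\sim N(\|\theta\|^2/2,\|\theta\|^2)$ independently of $k$, so $\mathbb P(L>K)\le e^{-\lambda}$. By the Mecke equation, an attempt chooses a point with $b>b_{\max}$ with probability at most
$$\eta^{-1}\,\mathbb P(\mathrm{Poisson}(1)\ge b_{\max})\le e^{-\lambda}/\eta.$$
Thus Select chooses a point that is not ordinary with probability at most $3e^{-\lambda}/\eta$.

In each attempt, the fast encoder samples from the correct outcome law given $H$, conditioned on either declining or choosing an ordinary point. It can be coupled to agree with Select unless Select chooses a point that is not ordinary. Each of its attempts declines with probability at most $1/2+2e^{-\lambda}/\eta\le3/4$, so it makes $O(1)$ attempts in expectation.

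We implement an attempt by rejection sampling. Extend $f_k$ by the value 1 on the negative axis and put
$$m_a=\int_{a-2}^{a-1}f_k(t/K)\,dt,\qquad\text{so that}\qquad\sum_{a\ge1}m_a=1+KD_k/\eta.$$
An ordinary point in interval $a$ has $V_u\ge(a-1)/K$, and hence $f_k(V_u)\le m_a$.

Propose declining with weight $D_k$, and propose each address with $b\le b_{\max}$ with weight $m_a$. This takes constant time by inverting the integral of $f_k$. Always accept a proposal to decline. Accept an address with probability $f_k(V_u)/m_a$ if it holds an ordinary point, and reject it otherwise.

The accepted outcome has the required law. For every $H$, a proposal is accepted with probability at least
$$\frac{D_k}{D_k+b_{\max}(1+KD_k/\eta)}=\Omega\Big(\frac\eta{\lambda K}\Big).$$
Each proposal takes $O(s+1)$ steps, which proves (d). ∎

### A.3 Lemma 5.2

**Part (a).** Condition on the earlier rounds, on $N_j$, and on the buckets. By Lemma 5.1(a), the coordinates of $R_j$ are independent with laws $N(\alpha_j\theta_i,1)$, whether or not they are listed. This law does not depend on the conditioning.

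**Part (b).** Enlarge the output of round $j$ to include $\hat\rho_j$, the hash variables and Poisson processes assigned to that round, and the listed coordinates of $R_j$. Because $U_0$ is fixed, the current list is a function of the enlarged history.

Fix a common history and put $\Delta=\alpha_j(x-x')/\sigma$. The norm is 1-Lipschitz, so the two laws of $\hat\rho_j$ are $\sqrt\eta\|\Delta\|$-close. Given $\hat\rho_j$ and the buckets, the calls to Select and the listed measurements are independent and depend on disjoint sets of input coordinates. By Lemma 5.1(b) and composition, they are jointly $(1+\eta)^{3/2}\|\Delta\|$-close.

Since $\eta+(1+\eta)^3\le(1+3\eta)^2$, the whole round is $(1+3\eta)\alpha_j\|x-x'\|/\sigma$-close. Now compose the rounds, using $\sum_j\alpha_j^2=1$. The unused parts of $H$ can be generated by post-processing.

**Part (c).** By (a), $S_j(i)/\sqrt{t_j}\sim N(\theta_i\sqrt{t_j},1)$. If $\theta_i\le1/\sigma$, a union bound gives probability at most $J\bar\Phi(B-1/\sigma)+\bar\Phi(\Lambda)$. The function $\bar\Phi(z)e^{z^2/2}$ is decreasing, so (2) makes the first term at most $\eta\bar\Phi(\Lambda)$. ∎

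### A.4 Theorem 5.3

On input $x$, Algorithm 2 is $M^{U_0}$ with $U_0=\operatorname{supp}x$.

**Exactness.** This follows from Lemma 5.2(a), since $Y=\sigma\sum_j\alpha_jR_j$ and $\sum_j\alpha_j^2=1$.

**List.** The listed groups with $Y_i\ge\tau^*$ are precisely the nonempty groups with $Y_i\ge\tau^*$. Together with their values, they form the GSHM's output.

Whether a nonempty group is listed depends only on $(R_j(i))_{j\le J}$. The laws of this vector for counts $x_i$ and 1 are $(x_i-1)/\sigma$-close. The function $\gamma(p)=\Phi(\Phi^{-1}(p)+(x_i-1)/\sigma)$ is increasing and concave, with $\gamma(0)=0$. By Lemma 5.2(c), the group is therefore listed with probability at most
$$\gamma\big((1+\eta)\bar\Phi(\Lambda)\big)\le(1+\eta)\,\gamma\big(\bar\Phi(\Lambda)\big)=(1+\eta)\,\bar\Phi\Big(\frac{\tau^*-x_i}\sigma\Big).$$
This is $1+\eta$ times its release probability under the GSHM.

**Privacy.** Let $x,x'$ be neighbors in either order, with supports $U_0,U_0'$. The symmetric difference of the supports contains at most $C_u$ groups, each with $x_i\le1$.

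Run $M^{U_0}(x)$ and $M^{U_0'}(x)$ with the same randomness. They agree unless one of these groups meets a numerical condition of Step 4. By Lemma 5.2(c), this has probability at most $(1+\eta)C_u\bar\Phi(\Lambda)$. By Lemma 5.2(b), $M^{U_0'}(x)$ and $M^{U_0'}(x')$ are $(1+3\eta)\sqrt{C_u}/\sigma$-close. Adding the two contributions proves item 3.

**Length.** Write $\rho_j=\|\theta^{(j)}\|$. By Lemma 5.1(c), a call to Select costs at most $(1+\eta)I/\ln2+O(1/\eta)$ bits in expectation. The values of $I$ in round $j$ sum to $\rho_j^2/2$. Also,
$$\mathbb EN_j\le\eta^2\,\mathbb E\rho_j^2+\eta+\lambda+1.$$
So the expected cost of round $j$ is at most
$$(1+O(\eta))\frac{\mathbb E\rho_j^2}{2\ln2}+O(\lambda/\eta).$$

It remains to prove that $\sum_j\mathbb E\rho_j^2\le2\mathcal E(x)$. A nonempty group $i$ contributes
$$\theta_i^2\sum_j\alpha_j^2\,\mathbb P(i\text{ is unlisted at the start of round }j),$$
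which is at most $\theta_i^2$. For $j\ge2$, the probability is at most $\mathbb P(\theta_i\sqrt{t_{j-1}}<B-G)$, where $G\sim N(0,1)$. For each value of $G$, telescoping gives
$$\theta_i^2\sum_{j\ge2}\alpha_j^2\,1\{\theta_i\sqrt{t_{j-1}}<B-G\}\le(1+1/r)(B-G)^2.$$
By (3) and $r\ge\lambda(B^2+1)$, the contribution is therefore also at most
$$1/\lambda+(1+1/r)(B^2+1)\le B^2+2.$$

**Time.** The lookup bound is immediate. For the encoder, we show that three conditions hold with high probability.

*(i) Every entry of every $\theta^{(j)}$ has square at most $1/\lambda$.* For $j=1$ this follows from (3). For each nonempty group, consider the first $j$, if there is one, with $\theta_i\sqrt{t_j}\ge B+\sqrt{2\lambda}$. The group is listed by the end of that round, except with probability $e^{-\lambda}$. Outside these events, a group that is unlisted at the start of round $j\ge2$ satisfies
$$\alpha_j^2\theta_i^2\le(B+\sqrt{2\lambda})^2/r\le1/\lambda.$$

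*(ii) In every round, $|\hat\rho_j-\rho_j|\le\sqrt{2\lambda/\eta}$.* This fails with probability at most $e^{-\lambda}$ per round. When it holds,
$$\rho_j^2\le2\hat\rho_j^2+4\lambda/\eta\le4N_j/\eta^2.$$
Together with (i), it also gives $N_j=O(s+\lambda)$.

*(iii) Every bucket has squared norm at most $8/\eta^2$.* Condition on the process up to the hashing step, and suppose that (i) and (ii) have held so far. The squared norm $X$ of a bucket is a sum of independent terms in $[0,1/\lambda]$, with mean at most $4/\eta^2$. Hence $\mathbb Ee^{\lambda X}\le e^{4(e-1)\lambda/\eta^2}$, and Markov's inequality gives $\mathbb P(X>8/\eta^2)\le e^{-\lambda}$.

The fast encoder checks these conditions as it runs and stops if one fails. It tracks $S_j$ only on $\operatorname{supp}x$, and it uses Lemma 5.1(d) with $\rho=\sqrt8/\eta$. It makes $O(J(s+\lambda))$ calls, whose input supports have total size at most $Js$. Summing their times and all the failure probabilities proves item 5.

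**Omitting Step 4.** The algorithm is then $M^\emptyset$, so exactness and privacy follow directly from Lemma 5.2. If every $\theta_i\le B$, then $\sum_j\rho_j^2=\|\theta\|^2=2\mathcal E(x)$, and (i) holds surely. The remaining arguments are unchanged. ∎

### A.5 Corollaries 5.4 and 5.5

For Corollary 5.4, take
$$\lambda=C\ln(n/\zeta),\qquad\eta=\min\{1/6,\lambda^{-1/4}\},\qquad B=\tau^*/\sigma+C'\sqrt{\ln\lambda},$$
with sufficiently large constants $C$ and $C'$. Then $J=\lambda^{O(1)}$, condition (2) holds, and the sampling error is at most $\zeta$. The exponential factor in the running time is $e^{O(\lambda^{3/4})}=(n/\zeta)^{o(1)}$.

For Corollary 5.5, fix an ordered pair of neighbors. Let $\delta(H)\in[0,1]$ be the smallest additive term in the DP inequality for that pair when $H$ is fixed. The law of $H$ is the same under both inputs, so $\mathbb E\,\delta(H)$ is the smallest additive term for $(H,W)$. It is therefore at most $\delta$.

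With $N$ fixed copies and a published uniform index, the additive term is the average of $N$ independent copies of $\delta(H)$. By Hoeffding's inequality, it exceeds $\delta+\zeta$ with probability at most $e^{-2N\zeta^2}$. A union bound over at most $(d+1)^{2n}$ ordered pairs completes the proof. ∎

### A.6 Theorem 6.1

Choose $s$ disjoint sets of $q$ groups. Independently for each $i$, place the $i$th nonzero count at a uniform position $\pi_i$ in the $i$th set. Write $\operatorname{Ent}$ for entropy and $\operatorname{MI}$ for mutual information. Since the code is prefix-free and $H$ is independent of $\pi$,
$$(\ln2)\,\mathbb E|W|\ge\operatorname{Ent}(W\mid H)\ge\operatorname{MI}(\pi;H,W).\tag{7}$$

**Part (a).** The right side of (7) is at least $\operatorname{MI}(\pi;Y)$, which for an exact scheme is a sum over the $s$ sets.

Consider the $i$th set. By rescaling and adding independent noise, we can lower its normalized signal from $\theta_i$ to $a=\min\{\theta_i,\sqrt{2\ln q}\}$, and this cannot increase the information. Let $y_1,\dots,y_q$ be the resulting unit-variance observations and put $L_l=e^{ay_l-a^2/2}$. By symmetry, we may take the true position to be 1. The information is then
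$$\iota=\mathbb E\ln\frac{L_1}{q^{-1}\sum_lL_l}.$$

If $a^2\le\frac12\ln q$, Jensen's inequality gives
$$\iota\ge\frac{a^2}2-\ln\Big(1+\frac{e^{a^2}-1}q\Big)\ge\frac{a^2}2\Big(1-\frac2{\sqrt q}\Big).$$
Otherwise, apply Jensen's inequality only to $L_2,\dots,L_q$. Since $\ln L_1\sim N(a^2/2,a^2)$ and $a^2/2\le\ln q$,
$$\iota\ge\mathbb E\ln\frac{L_1}{1+L_1/q}\ge\mathbb E\min\{\ln L_1,\ln q\}-\ln2\ge\frac{a^2}2-a-\ln2.$$
In both cases $\iota\ge(1-O(1/\sqrt{\ln q}))\,a^2/2$.

For an approximate table $Y'$, couple it given $\pi$ to an exact table $Y$ so that $\mathbb P(Y\ne Y')\le\zeta$. Conditioning on the indicator of this event gives
$$\operatorname{Ent}(\pi\mid Y')\le\ln2+\operatorname{Ent}(\pi\mid Y)+\zeta s\ln q,$$
which proves the last claim of (a).

**Part (b).** The positions are independent, so the right side of (7) is at least $\sum_i\operatorname{MI}(\pi_i;H,W)$.

Let $P$ be the law of $Y_{\pi_i}/\sigma$. Let $P'$ be the corresponding law at an independent uniform position of the same set. By data processing, $\operatorname{MI}(\pi_i;H,W)\ge\mathrm{KL}(P\|P')$.

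The means of $P$ and $P'$ differ by $(1-1/q)\theta_i$. Every mixture of the two has variance at most $1+\theta_i^2/q+\theta_i^2/4\le1+\theta_i^2$. Let $p,p'$ be their densities with respect to a common measure. Taylor's formula along the mixture path, as in [19], followed by the Cauchy–Schwarz inequality, gives
$$\mathrm{KL}(P\|P')=\int_0^1(1-y)\int\frac{(p-p')^2}{yp+(1-y)p'}\,dy\ \ge\ \frac{(1-1/q)^2\theta_i^2}{2(1+\theta_i^2)}.$$
Summing over $i$ proves (b). ∎

### A.7 Theorem 6.2

Fix $x$ with at most $2\ell$ records. By the privacy assumption, the KL divergence between the laws of $(H,W)$ under $x$ and $0$ is at most $\|\theta\|^2/2$. By exactness, the decoded table alone attains this value. The chain rule then shows that the conditional law of $(H,W)$ given $Y$ is the same under both inputs.

Thus the likelihood ratio of $(H,W)$ is $L_\theta(Y/\sigma)$, where $L_\theta=dP_\theta/dP_0$. Since $H$ has the same law under both inputs,
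$$\mathbb E_0[L_\theta(Y/\sigma)\mid H]=1\quad\text{almost surely}.\tag{8}$$

Put $G_i=Y_i/\sigma$. For subsets $A\subseteq U$ of size $\ell$, define
$$u_i=e^{G_i/\sigma-1/(2\sigma^2)},\qquad\psi_i=\frac{u_i-1}{\sqrt{e^{1/\sigma^2}-1}},\qquad\psi_A=\prod_{i\in A}\psi_i.$$
Under input $0$, the functions $\psi_A$ are orthonormal.

Each $L_\theta$ is a constant multiple of $\prod_iu_i^{x_i}$. Hence every product $\psi_A\psi_{A'}$ is a linear combination of the functions appearing in (8). It follows that the $\psi_A$ remain orthonormal conditionally on almost every $H$.

Let $\nu(w)=\mathbb P_0(W=w\mid H)$. Bessel's inequality, applied to the indicator of $w$, gives $\nu(w)\sum_A\psi_A(w)^2\le1$. By concavity of the logarithm,
$$\operatorname{Ent}(W\mid H)\ge\mathbb E_0\ln\sum_A\psi_A^2\ge\ln\binom d\ell+\ell\,\mathbb E_0\ln\psi_1^2.$$

Finally, $|e^y-1|\ge|y|e^{-|y|}$, and $e^{1/\sigma^2}-1\le2/\sigma^2$ for $\sigma\ge1$. Therefore
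$$\ln|\psi_1|\ge\ln\big|G_1-1/(2\sigma)\big|-|G_1|-1.$$
The expectation of the right side is bounded below by an absolute constant. Since $\binom d\ell\ge(d/\ell)^\ell$, the theorem follows. ∎

### A.8 Theorem 6.3

Let $g_i(w)$ be the mean of $\operatorname{sign}Y_i$ when the decoder receives $w$. This function does not depend on the input.

Under input $\lceil\sigma\rceil e_i$, exactness gives $\mathbb Eg_i(W)\ge2\Phi(1)-1>2/3$. Hence $g_i(W)\ge1/3$ with probability at least $1/2$. By closeness, the same event has probability at least $\Phi(-\mu)$ under input $0$.

Under input $0$, the signs are independent and uniform. By their independence and Pinsker's inequality,
$$\operatorname{Ent}(W)\ge\sum_i\operatorname{MI}(W;\operatorname{sign}Y_i)\ge\frac12\sum_i\mathbb E_0\,g_i(W)^2\ge\frac{d\,\Phi(-\mu)}{18}.$$
The expected length in bits is at least this entropy. ∎
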